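# Sort at a Price: Limits of Privacy Amplification for Tail-Aware Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tail-aware private training sorts the records by a score and samples prescribed numbers of tail and body records. Sha et al. use one such split and, at equal sampling rates, account for it like Poisson sampling. We determine how far this can be pushed. Consider any rule that draws $B\ge 8$ of $n$ records from an infinite ordered universe, with $q=B/n\le 1/8$. Its *effective rate* is the factor by which it multiplies the privacy parameter of a worst-case $\varepsilon$-DP mechanism as $\varepsilon\to0$. Uniform sampling has effective rate $q$. For exact quotas in $m$ equal rank classes, we show that the optimal rate is $\Theta(\min\{qm,\sqrt{qm}\})$. Suppose instead that the number of sampled tail records must have mean squared error at most $V\ge1$ for every tail proportion. Up to constant factors in the rate and in $V$, the optimal rate is then $qVB^{1/V}$ for $V\le\log B$, and $q(1+\log^2B/V)$ beyond. Thus the error can be reduced from the $\Theta(B)$ of uniform sampling to $\Theta(\log^2B)$ at rate $O(q)$, and no further. At the transition $V=\Theta(\log B)$, we give an optimal-rate sampler with a guarantee for every $\varepsilon$.

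## 1 Introduction

Differentially private stochastic gradient descent (DPSGD) [1] relies on amplification by subsampling: running a private step on a random fraction $q$ of the data reduces its privacy cost by about a factor $q$. With heavy-tailed gradients, it is natural to let the batch depend on which records are extreme. The DC-DPSGD algorithm of Sha et al. [21] sorts the records by a noisy score, declares the top fraction $p$ to be the tail, and samples tail and body at rates $q_1$ and $q_2$. Their Theorems 4.5 and 4.6 charge a separate budget for the sort and conclude that, when $q_1=q_2$, the sampling needs the same noise as Poisson sampling.

Two improvements suggest themselves. One could remove the sorting noise, so that the tail is identified exactly. One could also represent the tail correctly for many values of $p$ at once, since [21] treats the right $p$ as unknown and tunes it. Earlier work shows that strata defined by a record's own attributes can amplify privacy, while systematic sampling along a known order does not [6, 10]. Those results concern particular designs. To our knowledge, the best amplification compatible with a given accuracy along a private ordering was not known.

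There are two challenges. First, replacing one record can change the rank of every other record. A lower bound must show that no correlation between the draws can hide this shift. Second, a matching sampler must control all tail counts while changing only $O(q)$ sampled records, in expectation, when the shift occurs.

We address the first challenge by showing that accurate counts give the batch a measurable *phase*. We address the second by randomizing that phase at every scale. Under the assumptions of Section 2.3, our contributions are as follows.

- We show that one exact tail/body split needs no sorting noise and has effective rate about $q_1+q_2$. For $m$ equal classes with exact quotas, we find the optimal effective rate over all samplers (Theorems 3.1 and 3.2).
- Our main result is the optimal trade-off between effective rate and accuracy at all tail proportions, up to constant factors in both (Theorems 4.1 and 4.2).
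- We attain the transition point of this trade-off with a guarantee for every $\varepsilon$ (Theorem 4.3). We also prove a weaker lower bound for Gaussian gradient sums with a fixed noise multiplier, when the sampler does not see the current gradients (Theorem 4.4).

These results concern the sampling and privacy guarantees of [21]. They do not change its convergence rates.

## 2 Preliminaries

### 2.1 Samplers and Tail Counts

Records belong to a set $Z$, totally ordered by score with a fixed rule for ties. A dataset is a set $S=\{z_1>\dots>z_n\}$, and $S_r=\{z_1,\dots,z_r\}$ is its tail of size $r$. A *batch* is a set of $B$ records, and $q=B/n$.

A *sampler* $\mathcal A$ maps each dataset to a random batch $\mathcal A(S)\subseteq S$. It may inspect the records arbitrarily, so noisy sorting is a special case. It is *unbiased* if it includes each record with probability $q$.

*Definition 2.1 (**Imbalance**).* The imbalance of $\mathcal A$ is
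$$V(\mathcal A)=\sup_S\max_{0\le r\le n}\mathbb E\big(|\mathcal A(S)\cap S_r|-qr\big)^2 .$$

Uniform sampling has imbalance $\Theta(B)$. By summation by parts, imbalance $V$ lets the batch estimate the mean of any monotone $[0,1]$-valued function of the score with root mean squared error at most $\sqrt V/B$. If the score is the gradient norm, one example is the fraction of gradients clipped at a given threshold.

### 2.2 Privacy Amplification

Two datasets, or two batches, are *neighbors* if they differ by replacing one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(A)\in E)\le e^\varepsilon\mathbb P(M(A')\in E)+\delta$ for all neighbors and events. A function of the batch is *$c$-Lipschitz* if it changes by at most $c$ between neighbors.

*Definition 2.2 (**Effective Rate**).* Let $\varepsilon_{\mathcal A}(\varepsilon)$ be the least $\varepsilon'$ such that $M\circ\mathcal A$ is $\varepsilon'$-DP for every $\varepsilon$-DP mechanism $M$. The effective rate is
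$$\lambda(\mathcal A)=\sup\big|\mathbb Ef(\mathcal A(S))-\mathbb Ef(\mathcal A(S'))\big|,$$
over neighbors $S,S'$ and 1-Lipschitz functions $f$.

**Lemma 2.3.** *Let $\varepsilon>0$.*

*(a) $\varepsilon_{\mathcal A}(\varepsilon)$ is the supremum of $\ln[\mathbb Eg(\mathcal A(S))/\mathbb Eg(\mathcal A(S'))]$ over neighbors and positive $g$ with $\varepsilon$-Lipschitz logarithm.*

*(b) If $\varepsilon_{\mathcal A}(\varepsilon)\le\varepsilon'$ and $M$ is $(\varepsilon,\delta)$-DP, then $M\circ\mathcal A$ is $\big(\varepsilon',\delta\frac{e^{\varepsilon'}-1}{e^\varepsilon-1}\big)$-DP.*

*(c) Suppose a 1-Lipschitz $f$ takes values in an interval of length $R$, and its expectations on two neighboring datasets differ by $\Delta$. Then*
$$\ln\Big(1+\frac{\varepsilon\Delta}{1+\varepsilon R}\Big)\le\varepsilon_{\mathcal A}(\varepsilon)\le\lambda(\mathcal A)\,\varepsilon e^{\varepsilon B}.$$
*In particular, $\varepsilon_{\mathcal A}(\varepsilon)/\varepsilon\to\lambda(\mathcal A)$ as $\varepsilon\to0$.*

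The proof is in Appendix A.2. By (c), any general amplification theorem of the form $\varepsilon'=\bar q(e^\varepsilon-1)$ requires $\bar q\ge\lambda$. Directly from the definition, the sampler also turns $(0,\delta)$-DP into $(0,\lambda\delta)$-DP. Taking $f$ to be the indicator of one record shows that $\lambda$ is at least the largest inclusion probability, so
$$\lambda(\mathcal A)\ge q. \tag{1}$$

### 2.3 Assumptions

Throughout, $Z$ is infinite, $B\ge8$ and $q\le1/8$. We analyze one step with a freshly drawn batch, which stays secret. We write $\log$ for $\log_2$. The letters $c,C$ and all asymptotic notation denote absolute positive constants unless a subscript indicates otherwise.

## 3 Motivation and Rationale

We first examine fixed quotas, as used in [21]. Full proofs are in Appendix B.

### 3.1 Revisiting Partitioned Sampling

The *partitioned sampler* splits the sorted data into $m$ consecutive classes of fixed sizes. From class $j$ it independently draws a uniform subset containing a fraction $q_j$ of that class.

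**Theorem 3.1 (Partitioned Sampling without Sorting Noise).** *The partitioned sampler satisfies*
$$\varepsilon_{\mathcal A}(\varepsilon)\le\sum_{j=1}^m\ln\big(1+q_j(e^\varepsilon-1)\big).$$
*This also holds for mechanisms that receive the $m$ samples separately and are $\varepsilon$-DP under a replacement in any one of them. For $m=2$,*
$$q_1+q_2-q_1q_2\le\lambda\le q_1+q_2 .$$

*Proof Sketch.* Replacing one record changes each class by at most one record, so ordinary amplification applies class by class. For the lower bound, both the replaced record and the record pushed across the boundary can affect the batch. □

A step with separate tail and body thresholds can therefore use an exact sort. Its effective rate is about $2q$ when the rates are equal. The smaller rate $pq_1+(1-p)q_2$ in [21, Appendix H] comes from treating a record's class as a coin of bias $p$, and it does not extend to an exact sort.

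### 3.2 Motivation: Exact Quotas Do Not Scale

With $m$ classes, Theorem 3.1 loses a factor $m$. Correlating the classes cannot remove this loss in the range $qm\le1$.

**Theorem 3.2 (Optimal Rate under Exact Quotas).** *Let $m\ge2$ divide $n$ and $B$. Among all samplers that always take $B/m$ records from each of $m$ equal rank classes, the optimal effective rate is*
$$\Theta\big(\min\{qm,\sqrt{qm}\}\big).$$

*Proof Sketch.* A rate far below $qm$ forces the batch to be nearly periodic, with period $n/m$. Inserting records in the middle changes the distance between matching records. A sparse batch cannot be nearly periodic at all these distances. □

Exact quotas thus give no amplification once $m$ exceeds a constant multiple of $1/q$. To serve many tail proportions, we must allow some error in the counts.

## 4 Balanced Sampling

### 4.1 Idea: A Balanced Batch Has a Phase

Let $h(r)=|A\cap S_r|-qr$ be the count error of a batch $A$. Modulo 1, the average of $h$ over a window of ranks depends only on the sampled records inside that window, because earlier records contribute an integer. We call this residue the phase of the window.

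Small imbalance forces many pairs of windows to have nearly equal phases. Inserting about $1/(2q)$ records between two such windows moves their phase difference by about $1/2$. Each disjoint pair of windows then gives separate evidence of the insertion.

### 4.2 The Lower Bound

Define
$$\Lambda(V)=\begin{cases}V\,B^{1/V},&1\le V\le\log B,\\[2pt] 1+\dfrac{\log^2B}{V},&V>\log B.\end{cases}$$
This function is nonincreasing up to a constant factor.

**Theorem 4.1 (Price of Balance).** *Let $V\ge1$. Every sampler with imbalance at most $V$ satisfies*
$$\lambda(\mathcal A)\ge c\,q\,\Lambda(CV).$$
*Moreover, $\varepsilon_{\mathcal A}(\varepsilon)\ge c\,q\min\{1,\varepsilon\Lambda(CV)\}$ for every $\varepsilon>0$.*

*Proof Sketch.* Ramsey's theorem reduces the problem to samplers that use only ranks. Window differences at geometrically growing scales are nearly orthogonal, so they share the error budget $V$. Most are therefore small, and the sum of their cosines detects an insertion. The full proof is in Appendix C. □

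In particular, bounded imbalance costs a power of $B$. An effective rate of $O(q)$ requires imbalance $\Omega(\log^2B)$. The theorem assumes neither unbiasedness nor computational efficiency.

### 4.3 A Matching Sampler

Our sampler perturbs cumulative quotas by noise arranged on a random tree. The tree is attached to the records rather than to their ranks, so it rarely changes when a record is replaced.

Its parameters are integers $k\ge1$ and $F\ge2$ with $F^k\ge B$, and a power of two $w$. Let $\nu_w$ be the law of
$$U+\sum_{j=1}^{\log w}4\pi\,2^{j/2}\,C_j ,$$
where $U$ is uniform on $[-\frac12,\frac12]$, each $C_j$ has density $\cos^2(\pi x/2)$ on $[-1,1]$, and all are independent. This law is symmetric and supported in $[-\rho,\rho]$, where $\rho=44\sqrt w$. Put $N=\lceil(2k\rho+1)/q\rceil$.

**Algorithm 1** Tree Sampler

**Input:** sorted dataset $S$, batch size $B$, parameters $k,F,w$.

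1. Mark each record independently with probability $1/N$. A marked record is a *cut* if its rank lies in $[N,n-N]$ and none of the $N-1$ records directly above it is marked. Let $r_1<\dots<r_m$ be the ranks of the cuts, and set $r_0=0$, $r_{m+1}=n$.
2. Give each cut an independent height in $\{0,\dots,k-1\}$, which is at least $i$ with probability $F^{-i}$.
3. For each level $0\le i<k$, split the sequence of cuts just before every cut of height at least $i$. Call the pieces *nodes*, and give each node independent noise from $\nu_w$.
4. Let $u_j$ be the total noise of the $k$ nodes containing cut $j$. Set $H_j=\lfloor qr_j+u_j+\frac12\rfloor$, with $H_0=0$ and $H_{m+1}=B$.
5. From each *block* of ranks $(r_j,r_{j+1}]$, draw $H_{j+1}-H_j$ records uniformly without replacement.

**Output:** the union of the draws.

**Theorem 4.2 (Tightness).** *For every $V\ge1$, Algorithm 1 with suitable parameters is unbiased, has imbalance at most $CV$, and has effective rate at most $Cq\Lambda(V)$.*

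*Proof Sketch.* Each cumulative quota contains $k$ noise terms, which gives imbalance $O(kw)$. A shift of ranks is equivalent to shifting the noise of $O(kF)$ consecutive nodes by $q$. A smoothing lemma shows that shifting $w$ consecutive nodes costs only $O(q)$ in total. The rate is therefore $O(q(1+kF/w))$. The full proof is in Appendix D. □

### 4.4 A Guarantee for Every Privacy Budget

Theorem 4.2 concerns the effective rate. Through Lemma 2.3(c), it gives a pure DP bound of the same order only for $\varepsilon=O(1/B)$. At $V=\Theta(\log B)$, a different sampler removes this restriction.

Define the $n\times B$ matrix
$$U_{r,j}=n^{-1/2}\exp\Big(\frac{2\pi\mathrm i\,r}{n}\Big(j-\frac{B-1}{2}\Big)\Big),\qquad 1\le r\le n,\quad 0\le j<B.$$
The *Fourier sampler* chooses the set of ranks $R$ with probability $|\det U_R|^2$, where $U_R$ keeps the rows in $R$. This is the classical discrete circular unitary ensemble, which can be sampled in polynomial time [13].

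**Theorem 4.3 (Privacy of the Fourier Sampler).** *The Fourier sampler is unbiased and has imbalance at most $1+\frac16\ln B$. For every $\varepsilon>0$,*
$$\varepsilon_{\mathcal A}(\varepsilon)\le(4\ln B+24)\,q\,(e^\varepsilon-1).$$

*Proof Sketch.* Rotating one direction of the column space changes at most one sampled record. The privacy loss is therefore controlled by a sum of rotation angles. After the replaced record is removed, the angles caused by the shift of ranks sum to $O(q\log B)$. The full proof is in Appendix E. □

Lemma 2.3(b) extends the guarantee to approximate DP. By Theorem 4.1, neither logarithm can be reduced while the other is kept.

### 4.5 Gaussian Gradient Sums

The preceding lower bounds use worst-case mechanisms. Phases are linear statistics modulo 1, so a DPSGD step can also reveal them.

**Theorem 4.4 (Lower Bound for a DPSGD Step).** *Fix $\sigma>0$ and a sampler with imbalance at most $V$, where $V\ge1$. There are vectors $\mathbf g(z)$ of norm at most 1, in dimension at most $\log B$, and neighboring datasets on which the laws of*
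$$\sum_{z\in\mathcal A(S)}\mathbf g(z)+\mathcal N(0,\sigma^2\mathbb I)$$
*have total variation distance at least $c_\sigma\min\{1,q\sqrt{(\log B)/V}\}$.*

The proof is in Appendix C.3. The gradients are chosen after the sampler, so the theorem concerns samplers that do not see the current gradients, such as those that reuse an earlier sort.

By Pinsker's inequality, every Rényi divergence of order at least 1 is at least twice the square of this bound. Theorem 4.5 of [21] rests on a per-step Rényi cost of $O_\sigma(q^2)$. For fixed $\sigma$, as $q\to0$ and $B\to\infty$, that cost is impossible for such samplers if their imbalance is $o(\log B)$.

## 5 Related Work

**Amplification by subsampling.** Balle et al. [4] give tight bounds for the standard designs, and Schuchardt et al. [20] develop an optimal-transport framework. The closest earlier work is that of Bun et al. [6], surveyed in [10]. They analyze stratified, cluster, systematic and unequal-probability sampling, and the inclusion-probability bound behind (1) is of their type. Their strata are determined by attributes, whereas ours are determined by private ranks, and our lower bounds range over all samplers of a given accuracy. Dong and Özgür [9] balance participation across iterations independently of the data.

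**Sorting and slicing.** Cohen et al. [8] describe how one record can change every slice of a sorted dataset, and they control this effect with random slice sizes. Theorem 3.1 combines that observation with [4]. Imola et al. [14] perturb slice positions with correlated noise. In both works the perturbation is calibrated to a privacy budget. Our samplers do not depend on $\varepsilon$.

**Sources of the techniques.** The phase argument is a quantitative, multiscale form of an idea of Aizenman, Goldstein and Lebowitz [2]: bounded count fluctuations force periodic structure in one dimension. The Ramsey reduction follows [3, 23]. Algorithm 1 combines tree noise [7, 11], skip lists [19] and Matérn's hard-core thinning. The effective rate is a worst-case form of earth mover's sensitivity [22], and is related to recourse in dynamic discrepancy [12]. The first regime of $\Lambda$ has the shape of the partial-sums trade-off [18].

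Determinantal designs have been used for surveys [15] and mini-batches [5], and their logarithmic count variance in the Fourier case is classical. Our privacy proof uses the domination theorem of Lyons [16]. Lyons and Thom [17] earlier related transport distances between determinantal measures to trace norms.

## 6 Conclusion

A single exact tail/body split at equal rates costs about a factor of two in amplification. Further exact quotas cost a linear factor until amplification disappears. With approximate quotas, all tail proportions can be served at effective rate $O(q)$, and imbalance $\Theta(\log^2B)$ is necessary and sufficient for this. We have not determined the full trade-off at constant $\varepsilon$, or the optimal one for Gaussian sums. The constants in Theorem 4.1 are large and have not been optimized.

## REFERENCES

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. 2016. Deep learning with differential privacy. In *CCS*.

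[2] M. Aizenman, S. Goldstein, and J. L. Lebowitz. 2001. Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. *J. Stat. Phys.* 103.

[3] N. Alon, R. Livni, M. Malliaris, and S. Moran. 2019. Private PAC learning implies finite Littlestone dimension. In *STOC*.

[4] B. Balle, G. Barthe, and M. Gaboardi. 2018. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*.

[5] R. Bardenet, S. Ghosh, and M. Lin. 2021. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. In *NeurIPS*.

[6] M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, and J. Sarathy. 2022. Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. In *FORC*.

[7] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and continual release of statistics. *ACM TISSEC* 14.

[8] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. 2023. Õptimal differentially private learning of thresholds and quasi-concave optimization. In *STOC*.

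[9] A. Dong and A. Özgür. 2026. Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072.

[10] J. Drechsler and J. Bailie. 2024. The complexities of differential privacy for survey data. arXiv:2408.07006.

[11] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. 2010. Differential privacy under continual observation. In *STOC*.

[12] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla. 2022. Online discrepancy with recourse for vectors and graphs. In *SODA*.

[13] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. 2006. Determinantal processes and independence. *Probability Surveys* 3.

[14] J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury, and R. Pagh. 2025. Differentially private quantiles with smaller error. arXiv preprint.

[15] V. Loonis and X. Mary. 2019. Determinantal sampling designs. *J. Stat. Plan. Inference* 199.

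[16] R. Lyons. 2003. Determinantal probability measures. *Publ. Math. IHÉS* 98.

[17] R. Lyons and A. Thom. 2016. Invariant coupling of determinantal measures on sofic groups. *Ergodic Theory Dynam. Systems* 36.

[18] M. Pătraşcu and E. D. Demaine. 2006. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35.

[19] W. Pugh. 1990. Skip lists: A probabilistic alternative to balanced trees. *Commun. ACM* 33.

[20] J. Schuchardt, M. Stoian, A. Kosmala, and S. Günnemann. 2024. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867.

[21] H. Sha, Y. Wu, Y. Liu, Y. Cao, Y. Liu, R. Liu, and H. Chen. Tailor for tails: Differentially private stochastic optimization with heavy tails via discriminative clipping. Manuscript.

[22] N. Varma and Y. Yoshida. 2021. Average sensitivity of graph algorithms. In *SODA*.

[23] A. C.-C. Yao. 1981. Should tables be sorted? *J. ACM* 28.

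## APPENDIX

## A Theoretical Foundations

### A.1 Summary of Theoretical Results

| Requirement | Optimal effective rate | Theorems |
|---|---|---|
| Exact quotas in $m$ equal classes | $\Theta(\min\{qm,\sqrt{qm}\})$ | 3.1, 3.2 |
| Imbalance $V$, with $C\le V\le\log B$ | $\Theta(qV)\cdot B^{\Theta(1/V)}$ | 4.1, 4.2 |
| Imbalance $\Theta(\log B)$ | $\Theta(q\log B)$ | 4.1, 4.3 |
| Imbalance $V\ge C\log B$ | $\Theta(q(1+\log^2B/V))$ | 4.1, 4.2 |

### A.2 Proof of Lemma 2.3

(a) Any two batches are joined by at most $B$ replacements. For an $\varepsilon$-DP mechanism, $g(A)=\mathbb P(M(A)\in E)$ is therefore identically zero or has $\varepsilon$-Lipschitz logarithm.

Conversely, scale any such positive $g$ so that $\sup g=1$. Then $g$ is $\varepsilon$-Lipschitz. The mechanism that outputs 1 with probability $g(A)/2$, and 0 otherwise, is $\varepsilon$-DP. For the output 0, this holds because its probability is at least $1/2$ and changes by at most $\varepsilon/2$.

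(b) Apply (a) to $g(A)=\mathbb P(M(A)\in E)+\delta/(e^\varepsilon-1)$, which satisfies $g(A)\le e^\varepsilon g(A')$ for neighbors.

(c) The scaled $g$ is at least $e^{-\varepsilon B}$, and its expectations on neighbors differ by at most $\lambda\varepsilon$. This gives the upper bound. For the lower bound, translate $f$ into $[0,R]$ and take $g=1+\varepsilon f$. Since we can always take $R\le B$, the limit follows. □

### A.3 Theoretical Tools

**Lemma A.1** ([4]). *An $\varepsilon$-DP mechanism, run on a uniform subset containing a fraction $q'$ of the data, is $\ln(1+q'(e^\varepsilon-1))$-DP under replacement of one record.*

For a subspace $H\subseteq\mathbb C^n$ with orthonormal basis matrix $U$, put $\mathbb P^H(R)=|\det U_R|^2$ for $|R|=\dim H$. This is a probability measure. Its inclusion probabilities are the principal minors of the projection onto $H$ [16].

**Lemma A.2** (Lyons [16], with Strassen's coupling theorem). *If $H_0\subseteq H$, then $R_0\sim\mathbb P^{H_0}$ and $R\sim\mathbb P^H$ can be coupled so that $R_0\subseteq R$.*

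**Lemma A.3 (Reduction to Ranks).** *For every sampler there is a law $\mu$ on $B$-subsets of $[n]$ with the following property. For every $\zeta>0$, there is an infinite $Z_\zeta\subseteq Z$ such that, on every dataset in $Z_\zeta$, the law of the sampled ranks is within total variation $\zeta$ of $\mu$.*

*Proof.* Partition the compact simplex of laws into finitely many cells of diameter at most $1/j$. Color each $n$-subset of $Z$ by the cell of its rank law. Ramsey's theorem gives an infinite subset all of whose $n$-subsets have the same color. Choose a law in that cell, and let $\mu$ be a limit point of these laws as $j\to\infty$. □

The law $\mu$ inherits exact quotas and imbalance bounds. Each lower bound below uses bounded tests on finitely many datasets, specified by their relative order. We realize these datasets in $Z_\zeta$ and let $\zeta\to0$. We may therefore calculate as if the sampled ranks $R$ had law $\mu$ on every dataset.

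## B Exact Quotas

### B.1 Proof of Theorem 3.1

Let $S'$ replace $z$ by $z'$. The class receiving $z'$ passes one boundary record to an adjacent class. That class passes one to the next, and so on until we reach the class that loses $z$. Perform the replacements in this order. The classes remain disjoint, and each changes at most once.

When class $j$ changes, condition on the samples from the other classes and apply Lemma A.1. Multiplying the resulting probability ratios proves the privacy bound. Lemma 2.3(c) then gives $\lambda\le\sum_jq_j$.

For the lower bound with $m=2$, take $z$ in the tail and $z'$ below every record. The top body record $x$ of $S$ belongs to the tail of $S'$. Let $f(A)$ be the number of replacements needed to turn $A$ into a possible batch for $S'$. This function is 1-Lipschitz and vanishes on $\mathcal A(S')$.

A batch drawn from $S$ is impossible for $S'$ if it contains $z$. It is also impossible if it contains $x$ but not $z$, since it then exceeds the new tail quota. Hence $\mathbb Ef(\mathcal A(S))\ge1-(1-q_1)(1-q_2)$. □

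### B.2 Proof of Theorem 3.2

In this proof, $N=n/m$ and $b=B/m=qN$.

**Lower bound.** Use Lemma A.3 and put $\xi_r=\mathbf 1[r\in R]$. Replacing the lowest record by a new highest record raises every other rank by one. Therefore, if $\phi$ changes by at most $L$ when one argument flips,
$$\big|\mathbb E\phi(\xi_1,\dots,\xi_{n-1})-\mathbb E\phi(\xi_2,\dots,\xi_n)\big|\le2L\lambda. \tag{2}$$
For $1\le s\le N$, let
$$\Gamma_s=\sum_{j=0}^{m-2}\mathbb E|\xi_{jN+s}-\xi_{(j+1)N+s}|.$$

First apply (2), with $L=1$, to the total absolute quota violation in the first $m-1$ classes. This is zero before the shift and has expectation $\Gamma_1$ after it. Thus $\Gamma_1\le2\lambda$.

Next apply (2), with $L=2$, to $\sum_{s'<s}\sum_j|\xi_{jN+s'}-\xi_{(j+1)N+s'}|$. The difference of expectations telescopes to $\Gamma_s-\Gamma_1$, so $\Gamma_s\le6\lambda$. Summing over $s$ and using the triangle inequality gives, for every $k\ge1$,
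$$\sum_{r\le n-kN}\mathbb E|\xi_r-\xi_{r+kN}|\le6k\lambda N. \tag{3}$$

Take $k=\lfloor qm/(48\lambda)\rfloor$. If $k=0$, then $\lambda>qm/48$ and we are done. Otherwise $1\le k\le m/48$ by (1). There are at least $m/(2k)$ disjoint windows of $k$ consecutive classes, each followed by at least $k+1$ classes. One such window $W$ contributes at most $12k^2\lambda N/m\le kb/4$ to (3). Since $W$ contains exactly $kb$ sampled records,
$$\mathbb E\sum_{r\in W}\xi_r\xi_{r+kN}\ge\tfrac34kb.$$

This statistic counts disjoint pairs of sampled records, so it is 1-Lipschitz. Replace the $s\le N$ lowest records by new records placed directly after $W$. We obtain
$$\mathbb E\sum_{r\in W}\xi_r\xi_{r+kN+s}\ge\tfrac34kb-\lambda s.$$
Sum over $0\le s<4b$. Since $4b\le N$, any $4b$ consecutive ranks meet at most two classes and contain at most $2b$ sampled records. Hence $2kb^2\ge3kb^2-8\lambda b^2$. This gives $\lambda\ge k/8\ge qm/(768\lambda)$, as required.

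**Upper bound.** Theorem 3.1 gives rate at most $qm$. For $qm>1$, put $k=\lceil\sqrt{qm}\rceil$ and form $\lceil m/k\rceil$ groups of at most $k$ consecutive classes. Each group draws an independent uniform offset $o\in\mathbb Z_N$ and takes its ranks $r$ with $(r-o)\bmod N<b$. All quotas are met.

For neighboring datasets, we may assume that the ranks of the common records increase by one on an interval and are otherwise unchanged. Couple the offsets by adding one for the groups inside this interval. A sampled record can then be lost in only three cases:

- it is the replaced record;
- it is the last record of its group;
- it has $(r-o)\bmod N=b-1$ in one of the at most two partially shifted groups.

Thus $\lambda\le q+q\lceil m/k\rceil+2k=O(\sqrt{qm})$. □

## C Lower Bounds for Balanced Samplers

Use Lemma A.3 and put $h(r)=|R\cap[1,r]|-qr$. Then $\mathbb Eh(r)^2\le V$. Since $h(0)=h(n)=0$, we regard $h$ as a function on $\mathbb Z_n$. Let $\ell_0=\lfloor1/(2q)\rfloor$, so that $1/4<q\ell_0\le1/2$.

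### C.1 Phase Statistics

**Lemma C.1.** *Let $F\ge2$ and $k,w\ge1$ be integers such that $F^k\le B/4$, $w$ divides $k$, and either $w=1$ or $F=2$. Let $1\le t\le\ell_0$, and put*
$$Q=(F-1)k/w,\qquad \eta=42\sqrt{V/(kw)}.$$
*There are datasets $S^0,S^t$, joined by $t$ replacements, and $Q$ statistics $Y_\tau(A)=y_\tau+\sum_{z\in A}y_\tau(z)$ such that:*

*(i) for each record $z$, at most one coefficient $y_\tau(z)$ is not an integer;*

*(ii) for each $s\in\{0,t\}$,*
$$\frac1Q\sum_\tau\mathbb E\,\operatorname{dist}\big(Y_\tau(\mathcal A(S^s))-qs,\ \mathbb Z\big)\le\eta.$$

*Proof.* Put $\ell_j=\ell_0F^j$, so that $\ell_k\le n/8$. The integer intervals
$$J_{j,u}=[u\ell_j,(u+1)\ell_j),\qquad 0\le j<k,\quad 1\le u<F,$$
are disjoint. Divide the indices $j$ into groups $\Gamma$ of $w$ consecutive values. For $\tau=(\Gamma,u)$, write $\operatorname{avg}_\tau$ for the average over $x$ obtained by choosing $j\in\Gamma$ uniformly and then $x\in J_{j,u}$ uniformly. Because $w=1$ or $F=2$, the supports of these $Q$ averages are disjoint intervals. Define
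$$X^s_\tau(a)=\operatorname{avg}_\tau\big[h(a+s+x)-h(a-x)\big].$$

*Step 1: the scales share the error budget.* Write $h(r)=\sum_\omega\hat h(\omega)e^{\mathrm i\omega r}$, where $\omega\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. By Parseval's identity, $\sum_\omega\mathbb E|\hat h(\omega)|^2\le V$. The Fourier multiplier of the window $J_{j,u}$ is
$$m_{j,u}(\omega)=\frac1{\ell_j}\sum_{x\in J_{j,u}}\big(e^{\mathrm i\omega(s+x)}-e^{-\mathrm i\omega x}\big).$$
It vanishes at $\omega=0$. Otherwise, the bound $2x+s\le3\ell_{j+1}$ and the geometric sum formula give
$$|m_{j,u}(\omega)|\le\min\Big\{2,\ 3\ell_{j+1}|\omega|,\ \frac{2\pi}{\ell_j|\omega|}\Big\}.$$

Sum over $j$. The indices with $\ell_{j+1}|\omega|\le1$ contribute at most 6. Those with $\ell_j|\omega|\ge1$ contribute at most $4\pi$. At most one index remains, so $\sum_j|m_{j,u}(\omega)|\le21$. It follows that
$$\frac1Q\sum_{\Gamma,u}\Big|\frac1w\sum_{j\in\Gamma}m_{j,u}(\omega)\Big|^2\le\frac{21^2}{kw}.$$
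By Parseval's identity again, the average of $\mathbb E[X^0_\tau(a)^2+X^t_\tau(a)^2]$ over $\tau$ and $a\in\mathbb Z_n$ is at most $2\cdot21^2V/(kw)$.

At least half of all $a$ satisfy $\ell_k\le a\le n-2\ell_k$. Fix one of these whose average over $\tau$ is at most $\eta^2$. By Cauchy–Schwarz,
$$\frac1Q\sum_\tau\mathbb E|X^s_\tau(a)|\le\eta\qquad\text{for }s\in\{0,t\}. \tag{4}$$

*Step 2: the datasets and statistics.* Let $S^0=S$. Form $S^t$ by deleting the $t$ lowest records and inserting $t$ new records between $z_a$ and $z_{a+1}$. Using the tails of $S$, define
$$Y_\tau(A)=\operatorname{avg}_\tau\big[\,|A\cap(S_{a+x}\setminus S_{a-x})|-2qx\,\big].$$

The sets $S_{a+x}\setminus S_{a-x}$ increase with $x$. A record has a fractional coefficient only if it first enters these sets at an $x$ in the support of $\operatorname{avg}_\tau$. The supports are disjoint, which proves (i).

On $S^0$, we have $Y_\tau=X^0_\tau(a)$. In $S^t$, the top $a+t+x$ records are $S_{a+x}$ together with the new records. Hence, on $S^t$,
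$$Y_\tau=X^t_\tau(a)+qt-\#\{\text{sampled new records}\}.$$
The last term is an integer, so (4) proves (ii). □

### C.2 Proof of Theorem 4.1

Let $v=\lceil2\cdot10^6V\rceil$, and suppose the parameters of Lemma C.1 satisfy $kw\ge v$. Then $4\pi\eta\le1/2$. Take $t=\ell_0$ and
$$f(A)=\frac14\sum_\tau\cos\big(2\pi Y_\tau(A)\big).$$
By (i), a replacement changes at most two terms, so $f$ is 1-Lipschitz. Since $\cos(2\pi qt)\le0$, property (ii) gives
$$\mathbb Ef(\mathcal A(S^0))-\mathbb Ef(\mathcal A(S^t))\ge\frac Q4(1-4\pi\eta)\ge\frac Q8.$$
One of the $t$ replacements accounts for at least $Q/(8t)$ of this difference. Therefore
$$\lambda\ge qQ/4. \tag{5}$$

It remains to choose the parameters. Let $L=\lfloor\log(B/4)\rfloor=\Theta(\log B)$.

1. If $v\le L$, take $w=1$, $k=v$ and $F=\lfloor(B/4)^{1/v}\rfloor\ge2$. Then $Q\ge vB^{1/v}/12$.
2. If $L<v\le L^2/2$, take $F=2$, $w=\lceil2v/L\rceil\le L$ and $k=w\lfloor L/w\rfloor\ge L/2$. Then $kw\ge v$ and $Q\ge L^2/(6v)$.
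3. Otherwise $\Lambda(v)=O(1)$, and we use (1).

For $v>L$ we have $\Lambda(v)=O(1+L^2/v)$. So $\lambda\ge cq\Lambda(v)$ in all three cases, which proves the first claim.

The range of $f$ has length at most $Q/2$. Lemma 2.3(c) therefore gives $\varepsilon_{\mathcal A}(\varepsilon)\ge cq\min\{1,\varepsilon Q\}$ in the first two cases. In the third, apply the same lemma to the indicator of one record. □

### C.3 Proof of Theorem 4.4

Apply Lemma C.1 with $F=2$, $w=1$ and $k=L$, so that $Q=L$. We choose $t$ below. Let $\mathbf g(z)$ be the vector of fractional parts of the coefficients $y_\tau(z)$. By (i), its norm is at most 1.

The noisy sum reveals each $Y_\tau+\sigma G_\tau$ modulo 1, where the $G_\tau$ are independent standard Gaussians. We can therefore compute
$$T=\frac{e^{2\pi^2\sigma^2}}{L}\sum_\tau\sin\big(2\pi(Y_\tau+\sigma G_\tau)\big).$$
Given the batch, $T$ has mean $L^{-1}\sum_\tau\sin(2\pi Y_\tau)$ and variance at most $e^{4\pi^2\sigma^2}/L$. Thus, on $S^s$,
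$$\mathbb E|T-\sin(2\pi qs)|\le\gamma:=\big(84\pi+e^{2\pi^2\sigma^2}\big)\sqrt{V/L}.$$

Suppose $\gamma\le1/16$, and choose $t=\lceil2\gamma/q\rceil$. Then $qt\le1/4$, so $t\le\ell_0$ and $\sin(2\pi qt)\ge4qt\ge8\gamma$. By Markov's inequality, the event $T>4\gamma$ has probability at most $1/4$ on $S^0$ and at least $3/4$ on $S^t$. Some neighboring pair therefore has total variation distance at least $1/(2t)\ge c\min\{1,q/\gamma\}$. A sufficiently small $\zeta$ in Lemma A.3 affects only the constant.

If $\gamma>1/16$, it suffices to prove a bound of $c_\sigma q$. Give gradient 1 to a record with inclusion probability at least $q$, give gradient 0 to all other records, and replace that record. The distance is at least $q$ times the distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$. □

## D Analysis of the Tree Sampler

### D.1 A Smoothing Lemma

The next lemma converts control of integer shifts into control of small real shifts.

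**Lemma D.1.** *Let $G:\mathbb R^D\to\mathbb R$ be bounded and measurable. Suppose that $|G(x+\mathbf 1_I)-G(x)|\le1$ for every $x$ and every interval $I\subseteq[D]$. If $\xi\sim\nu_w^{\otimes D}$, then for all $x$ and real $t$,*
$$\big|\mathbb EG(x+t\mathbf 1+\xi)-\mathbb EG(x+\xi)\big|\le2|t|\lceil D/w\rceil.$$

*Proof.* Let $G_j=G*\nu_{2^j}^{\otimes D}$. Each $G_j$ inherits the hypothesis. We show by induction that $t\mapsto G_j(x+t\mathbf 1_I)$ is 2-Lipschitz whenever $|I|\le2^j$.

For $j=0$, convolution with the uniform law turns each partial derivative into an average of unit differences. It is therefore bounded by 1.

For $j\ge1$, let $\partial$ denote the derivative along $\mathbf 1_I$. Splitting $I$ into two halves gives $|\partial G_{j-1}|\le4$ almost everywhere. Write $G_j=G_{j-1}*\psi$, where $\psi$ is the product density of the new noise terms.

The density $\cos^2(\pi x/2)$ has Fisher information $\pi^2$. Scores of different coordinates are independent and centered, so Cauchy–Schwarz gives
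$$\|\partial\psi\|_{L^1}\le\frac{\pi\sqrt{|I|}}{4\pi2^{j/2}}\le\frac14.$$
Hence $|\partial^2G_j|=|(\partial G_{j-1})*(\partial\psi)|\le1$. By Taylor's theorem,
$$|\partial G_j(x)|\le|G_j(x+\mathbf 1_I)-G_j(x)|+\tfrac12\le2.$$
This completes the induction. Finally, split $[D]$ into $\lceil D/w\rceil$ intervals of length at most $w$. □

### D.2 Feasibility and Imbalance

Call a set of cuts *valid* if it is empty or all its blocks have size at least $N$. Algorithm 1 produces a valid set, and subsets of valid sets are valid. With no cuts, the algorithm samples uniformly.

We have $|H_j-qr_j|\le k\rho+\frac12$. By the choice of $N$, a block of size $s$ receives a count in $[0,2qs]$. The draws are therefore feasible, and their sizes sum to $B$.

For every $y$, we have $\mathbb E\lfloor y+U+\frac12\rfloor=y$. The remaining noise is centered, so $\mathbb EH_j=qr_j$ given the cuts. Hence the sampler is unbiased.

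A stretch of $2N$ ranks inside $[N,n-N]$ contains a cut if its first half has no mark and its second half has a mark. This event has probability at least $1/8$, independently for disjoint stretches. The block containing any fixed rank therefore has expected size $O(N)$.

Fix a rank $r$ in a block $(r_j,r_{j+1}]$ of size $s$, and condition on the cuts and counts. The count error at $r$ has variance at most $2qs$. Its mean is a convex combination of $H_j-qr_j$ and $H_{j+1}-qr_{j+1}$. Given the cuts, each of these has second moment at most $2k\rho^2+\frac12$. Thus
$$V(\mathcal A)=O(k\rho^2+qN)=O(kw). \tag{6}$$

### D.3 Effective Rate

Fix a 1-Lipschitz $f$. Extend it to all finite sets by $f(A)=\inf_{A'}\{f(A')+\frac12|A\triangle A'|\}$, where $A'$ ranges over batches. Adding or deleting one record now changes $f$ by at most $1/2$.

For a valid cut set $X$, let $\Psi(S,X)$ be the expectation of $f$ under steps 2–5. Let $S'$ replace $z\in S$ by $z'$.

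**Step 1: shifting ranks with the cuts fixed.** Suppose $X\subseteq S\cap S'$ is valid for both datasets. We claim that
$$|\Psi(S,X)-\Psi(S',X)|\le8q+4qkF/w. \tag{7}$$

The change in the vector of cut ranks is the difference of two indicators of suffixes of the cut sequence. We first apply these two shifts to the counts, while still drawing from the blocks of $S$. For this comparison, truncate each count to lie between zero and its block size.

Fix a suffix and the heights. At every cut whose height is at least all earlier heights in the suffix, take the node that starts there at the level equal to its height. These nodes partition the suffix into $D$ consecutive intervals.

For $i<k-1$, the chosen level-$i$ nodes start at cuts of height $i$ that precede the first higher cut. Their expected number is at most $F-1$. There are at most $n/N\le B\le F^k$ cuts, so the expected number of chosen top-level nodes is at most $F$. Hence $\mathbb ED\le kF$.

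Condition on the noise of all other nodes. Let $G$ be the expectation of $f$ as a function of the $D$ remaining noise values. Adding 1 to consecutive values raises $H_j$ by 1 on an interval of cuts. This changes only two block counts, each by at most one. Uniform samples of consecutive sizes can be coupled by inclusion, so $G$ satisfies the hypothesis of Lemma D.1.

Shifting the ranks of the suffix by $\pm1$ is the same as shifting all $D$ noise values by $\pm q$. The two shifts therefore cost at most $4q(1+kF/w)$ in expectation.

The counts now have their law for $S'$, and no truncation occurs. It remains to remove $z$ from one block and add $z'$ to one block. Each operation can be coupled so that at most one sampled record is replaced, with probability at most $2q$. This proves (7).

**Step 2: removing a cut.** Let $x\in X$, and let $s\ge2N$ be the size of the block formed by removing $x$. We claim that
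$$|\Psi(S,X)-\Psi(S,X\setminus\{x\})|=O(qs). \tag{8}$$

Attach each node's noise to the cut that opens it, with a separate variable at each level for the initial piece. Keep all other heights and noise variables unchanged. If $x$ has height $i$, its removal changes the vector $u$ by a sum of at most $i+1$ interval indicators. Each has a coefficient of absolute value at most $2\rho$, and all are supported in the level-$i$ node of $x$.

The expected height is at most 1, and the expected number of affected cuts is at most $\sum_{i<k}F^{-i}F^i=k$. Each interval changes the unrounded counts by at most $4\rho$ in total. Rounding adds at most 2 per affected cut. Outside the merged block, the counts therefore change by at most $8\rho+2k=O(qN)$ in expectation. Inside it, each batch has at most $2qs$ records. This proves (8).

**Step 3: changes in the cuts.** Use the same marks for the common records, and let $X,X'$ be the resulting cut sets. A record $x$ can belong to $X\triangle X'$ only in the following cases.

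- It is marked, and it is $z$, $z'$, or one of the at most two common records whose rank enters or leaves $[N,n-N]$.
- It is marked, its sets of $N-1$ predecessors in $S$ and $S'$ differ, and their symmetric difference contains a marked record. At most $2N$ records have different predecessor sets, and each symmetric difference has at most four elements.

These cases are covered by events, each specifying that one or two given records are marked, whose probabilities sum to $O(1/N)$.

Condition on one such event, and split the common records into consecutive stretches of length $2N$. Discard the $O(1)$ stretches that contain a specified record, straddle $z$ or $z'$, or come within $N+1$ ranks of an end. The event from Appendix D.2 occurs independently in each remaining stretch with probability at least $1/8$, and it produces a cut of both datasets.

So the block of $X\cap X'$ containing $x$ has conditional expected size $O(N)$. Writing $s(x)$ for that size, we obtain
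$$\mathbb E\sum_{x\in X\triangle X'}s(x)=O(1). \tag{9}$$

**Conclusion.** Remove cuts one at a time to pass from each of $X$ and $X'$ to $X\cap X'$. By (8) and (9), the expected cost is $O(q)$. Applying (7) to $X\cap X'$ gives
$$\lambda(\mathcal A)=O\big(q(1+kF/w)\big). \tag{10}$$

For $V\le\log B$, take $k=\lceil V\rceil$, $F=\lceil B^{1/k}\rceil$ and $w=1$. For $V>\log B$, take $k=\lceil\log B\rceil$, $F=2$, and the power of two $w\in[V/\log B,\,2V/\log B)$. Equations (6) and (10) prove Theorem 4.2. □

## E Privacy Guarantee of the Fourier Sampler

Write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|$ for the operator norm. Fix a positive $g$ with $\varepsilon$-Lipschitz logarithm. For an $n\times B$ matrix $W$ of full column rank, with column space $H$, put $\Phi(W)=\mathbb E_{R\sim\mathbb P^H}\,g(R)$. Explicitly,
$$\Phi(W)=\sum_Rg(R)\frac{|\det W_R|^2}{\det(W^*W)},$$
so $\Phi$ is smooth. Let $W^+=(W^*W)^{-1}W^*$ and $\Pi_W=WW^+$.

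By Lemma A.2, two column spaces sharing a subspace of dimension $B-1$ have samples that can be coupled within one replacement. Their values of $\Phi$ differ by a factor of at most $e^\varepsilon$.

### E.1 Two Estimates

**Lemma E.1.** *For every $n\times B$ matrix $E$,*
$$\Big|\frac{d}{ds}\ln\Phi(W+sE)\Big|_{s=0}\le(e^\varepsilon-1)\,\|(\mathbb I-\Pi_W)EW^+\|_1.$$

*Proof.* The derivative is real-linear in $E$ and vanishes when the columns of $E$ lie in $H$. We may thus replace $E$ by $XW$, where $X=(\mathbb I-\Pi_W)EW^+$. By the singular value decomposition, it suffices to treat $X=yx^*$ with unit vectors $x\in H$ and $y\perp H$.

The column space of $W+sXW$ is obtained by rotating $x$ to $x\cos\theta+y\sin\theta$, where $\tan\theta=s$, and fixing its orthogonal complement in $H$. Determinants are linear in this column, so along the rotation
$$\Phi=\alpha+\beta\cos(2\theta-\theta_0)$$
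for some $\beta\ge0$. All these spaces share a subspace of dimension $B-1$. Hence
$$|d\Phi/d\theta|\le2\beta=\max_\theta\Phi-\min_\theta\Phi\le(e^\varepsilon-1)\min_\theta\Phi .\qquad\square$$

Now let $U$ be the Fourier matrix of Section 4.4, and let $\Pi=UU^*$.

**Lemma E.2.** *If $\chi$ is the coordinate projection onto an interval of ranks, then*
$$\|(\mathbb I-\Pi)\chi U\|_1\le K:=\frac{2\sqrt2+\ln(3B)}{\pi}.$$

*Proof.* Extend $U$ to a unitary matrix by using the same formula for columns $B\le j'<n$. Let the interval be $[b,a-1]$, and put $m=j'-j$. In this basis, the matrix in question has entries
$$\frac1n\sum_{r=b}^{a-1}e^{-2\pi\mathrm irm/n}=\frac{e^{-2\pi\mathrm i(b-1/2)m/n}-e^{-2\pi\mathrm i(a-1/2)m/n}}{2\mathrm i\,n\sin(\pi m/n)}.$$
Each exponential is a unimodular function of $j'$ times a unimodular function of $j$. The trace norm is therefore at most that of the matrix with entries
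$$\frac1{n\sin(\pi m/n)}=\frac1\pi\int_0^\infty\frac{e^{-mt}+e^{-(n-m)t}}{1+e^{-nt}}\,dt.$$
This identity is Euler's integral for $\pi/\sin(\pi x)$.

We have $m=1+(j'-B)+(B-1-j)$ and $n-m=1+(n-1-j')+j$. So each exponential in the numerator defines a rank-one matrix. Summing geometric series bounds its trace norm by $\sqrt{1-e^{-2Bt}}/(2\sinh t)$. Finally,
$$\int_0^\infty\frac{\sqrt{1-e^{-2Bt}}}{2\sinh t}\,dt\le\int_0^{1/B}\frac{\sqrt{2Bt}}{2t}\,dt+\frac12\ln\coth\frac1{2B}\le\sqrt2+\frac12\ln(3B).\qquad\square$$

### E.2 Proof of Theorem 4.3

**Balance.** Every diagonal entry of $\Pi$ equals $q$, so the sampler is unbiased. The count in an interval has variance
$$\operatorname{tr}(\chi\Pi)-\operatorname{tr}(\chi\Pi\chi\Pi)=\|(\mathbb I-\Pi)\chi U\|_F^2.$$
The matrix on the right equals $(\mathbb I-\Pi)(\chi-\frac12\mathbb I)U$, so its operator norm is at most $1/2$. The variance is therefore at most $K/2\le1+\frac16\ln B$.

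**Removing the replaced record.** Let $z$ have rank $a$ in $S$, and let $z'$ have rank $b$ in $S'$. By symmetry, assume $b\le a$. Let $U_0$ be $U$ with row $a$ set to zero.

Choose an orthonormal basis of the column space of $U$ in which only one vector has a nonzero $a$-th coordinate. Write that vector as $\sqrt q\,e_a+\sqrt{1-q}\,y$, with $y_a=0$. Let $H_0$ be the span of the other basis vectors. Expanding the determinants shows that the sampling law is
$$q\,\mathbb P^{H_0\oplus\mathbb Ce_a}+(1-q)\,\mathbb P^{H_0\oplus\mathbb Cy}.$$
The second space is the column space of $U_0$, and both spaces contain $H_0$. Thus $\Phi(U)/\Phi(U_0)$ lies between $1-q+qe^{-\varepsilon}\ge e^{-q\varepsilon}$ and $1-q+qe^\varepsilon$. It follows that
$$|\ln\Phi(U)-\ln\Phi(U_0)|\le q(e^\varepsilon-1). \tag{11}$$
The same bound holds when $z'$ is removed from $S'$.

**Shifting the common records.** Index the common records by their ranks in $S$. Their ranks increase by one in $S'$ exactly on $[b,a-1]$. Let $\chi$ project onto this interval.

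Row $r+1$ of $U$ equals row $r$ times a fixed diagonal matrix $D$, with $\|D-\mathbb I\|\le\pi q$. Define
$$U_s=U_0+s\,\chi U(D-\mathbb I),\qquad0\le s\le1.$$
Then $U_1$ is the matrix for $S'$ with the row of $z'$ set to zero. Row $a$ is zero along the whole path, so only common records are sampled.

The least singular value of $U_s$ is at least $\sqrt{1-q}-\pi q\ge1/2$, so $\|U_s^+\|\le2$. Put $\Pi_s=\Pi_{U_s}$. Since $\Pi$ and $\Pi_s$ have equal rank, both $\|(\mathbb I-\Pi_s)\Pi\|_1$ and $\|(\mathbb I-\Pi)\Pi_s\|_1$ equal the sum of the sines of their principal angles. By Lemma E.2,
$$\|(\mathbb I-\Pi_s)\Pi\|_1\le2\|(\mathbb I-\Pi)U_s\|_1\le2(\sqrt q+\pi qK)\le1+K.$$
Splitting $\chi U=(\mathbb I-\Pi)\chi U+\Pi\chi U$ gives $\|(\mathbb I-\Pi_s)\chi U\|_1\le2K+1$. Lemma E.1 now yields
$$\Big|\frac d{ds}\ln\Phi(U_s)\Big|\le2\pi q\,(2K+1)(e^\varepsilon-1).$$

Integrate over $[0,1]$ and add (11) at both ends. By Lemma 2.3(a),
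$$\varepsilon_{\mathcal A}(\varepsilon)\le(2+2\pi+4\pi K)\,q(e^\varepsilon-1)\le(4\ln B+24)\,q(e^\varepsilon-1).\qquad\square$$
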